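\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Asymptotic Representation Theorem for Batched Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Hirano and Porter that every convergent sequence of decision rules in a batched adaptive experiment is matched, under all local parameters, by one rule in a Gaussian bandit. The proof uses only the observed data and starts from the definition of differentiability in quadratic mean. One lemma about a single observation supplies tightness, conditional normality, and the likelihood approximation. No model for the unobserved arms and no functional limit theory is needed. The full theorem is covered, including discontinuous rules, singular information, dropped arms, and early stopping.
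\end{abstract}

\section{Introduction}

Many experiments are run in batches, with the results of early batches determining how later subjects are assigned to treatments. The amount of information collected on each treatment can then remain random even in large samples, so the usual Gaussian shift approximation does not apply. \citet{hp} found its replacement. Their main result (Theorem 2 in the revised version of their paper) states that the joint limit distributions of any allocation rule and any accompanying statistics are reproduced exactly in a bandit with one Gaussian observation per arm and batch. It underlies the work of \citet{adus23} and \citet{chen} on optimal inference after adaptive experiments.

In this paper we give a simpler proof of that theorem. Hirano and Porter add a model for the outcomes that were never observed, and apply Donsker's theorem to likelihood ratios indexed by all possible allocations. They then carry the observed and unobserved scores through an induction on conditional independence relations. We show that these steps can be omitted. It is enough to take the null limit of one finite-dimensional vector, consisting of the realized scores and actions. Factored in time order, this limit is already a Gaussian bandit together with a decision rule. Shifting its Gaussian factors multiplies it by the limit of the observed likelihood ratio, which identifies the limits under all alternatives.

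Several ingredients are borrowed. The plan of taking a null limit, conditioning, and changing measure comes from the static theorem \citep[Theorem 7.10]{vdv}, and Hirano and Porter also construct their rule by conditioning one batch at a time. Exponential approximations built from truncated scores go back to \citet{lecam60}, and products of Hellinger affinities to \citet{kakutani}. Complex products with mean near one are a standard device in martingale central limit theory \citep{hall}. Likelihood ratios at random sample sizes are used by \citet{lecam79} and \citet{adus23}, and are expanded under adaptive assignment by \citet{arms} and \citet{akker}. Our contribution is to obtain the whole representation from the realized path, and to reduce the estimates it requires to one lemma.

Among related results, \citet{zhang} and \citet{che} derive limits batch by batch for particular statistics or for suitably continuous rules. \citet{adus23} allows general batched rules, but takes the existence of the limiting allocation rule from Hirano and Porter. \citet{higbee} proves a two-wave representation with continuous treatments, under an additional condition that holds in the bandit case because of its partial-sum structure. \citet{adus26} studies representations in continuous time. The last two papers concern different models. Our point of comparison is the proof of Hirano and Porter, which is the only earlier proof of this theorem known to us.

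Section \ref{sec:mot} describes two obstacles to a short proof. Section \ref{sec:fixed} states the smoothness assumption and the nonadaptive special case. Section \ref{sec:main} explains the idea and states the theorem, and Section \ref{sec:app} records a consequence for risk bounds. The proofs are in the Appendix.

\section{Motivation}\label{sec:mot}

The first example shows why the limiting rule must be obtained indirectly. The second shows why it helps to leave the unobserved outcomes out of the argument.

\medskip\noindent
{\bf Example 1: A Discontinuous Allocation Rule}

Let the first batch consist of $n$ Bernoulli trials with success probability $1/2+h/\sqrt n$, and run a second batch only if the number of successes is even. The probability of continuing tends to $1/2$ for every $h$. By completeness of the normal location family, no nonrandomized decision based on the limiting Gaussian observation has this property. Thus the theorem cannot be proved by applying the continuous mapping theorem to the scores.

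\medskip\noindent
{\bf Example 2: Conditional Independence in the Limit}

Let $\xi$ be standard normal. The last two coordinates of $(\xi/n,\xi,\xi)$ are conditionally independent given the first, but this fails for the limit $(0,\xi,\xi)$. A proof that introduces unobserved scores needs the limiting actions to be conditionally independent of them, given the observed history. The example shows that such a property needs its own justification. The proof below does not use it.

\section{Asymptotic Representation with Fixed Information Sets}\label{sec:fixed}

Let $p_\theta$, $\theta\in\Theta\subset\mathbb R^m$, be densities with respect to a $\sigma$-finite measure $\mu$, and fix $\theta_0$ in the interior of $\Theta$.

\begin{assumption}\label{asm:dqm}
Differentiability in quadratic mean (DQM): for some measurable $\mathbb R^m$-valued function $s$,
\[
\int\Big(\sqrt{p_{\theta_0+v}}-\sqrt{p_{\theta_0}}-\tfrac12 v's\sqrt{p_{\theta_0}}\Big)^2d\mu=o(\|v\|^2)\quad\text{as } v\to0 .
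\]
\end{assumption}

The Fisher information is $J=E_{\theta_0}[ss']$. We put $\theta_n(h)=\theta_0+h/\sqrt n$, and write $E_h$ and $\stackrel{h}{\leadsto}$ for expectation and weak convergence under $\theta_n(h)$. When decisions are made at fixed times and do not affect sampling, the representation takes the following form, which is Proposition 1 of \citet{hp}.

\begin{proposition}\label{prop:fixed}
Let $y_1,y_2,\dots$ be i.i.d.\ from a model satisfying Assumption \ref{asm:dqm} with nonsingular $J$, and let $0<\tau_1<\dots<\tau_B\le1$. Suppose that $S_{b,n}$ is a real-valued statistic based on the first $\lfloor n\tau_b\rfloor$ observations, and that $(S_{1,n},\dots,S_{B,n})\stackrel{h}{\leadsto}\mathcal L_h$ for every $h$. Let $Z(\tau)=\tau h+J^{-1/2}W(\tau)$, where $W$ is standard Brownian motion in $\mathbb R^m$, and let $U$ be an independent uniform variable. Then there are statistics $T_b(Z(\tau_1),\dots,Z(\tau_b),U)$, $b=1,\dots,B$, with joint law $\mathcal L_h$ for every $h$.
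\end{proposition}

\section{Asymptotic Representation for Batched Adaptive Experiments}\label{sec:main}

\subsection{Intuition with One Arm and Two Batches}

This subsection is informal. Suppose that $\theta$ is scalar and $J=1$. After $n$ observations we choose $\Lambda_n$, collect $\lfloor n\Lambda_n\rfloor$ more, and report a statistic $S_n$. Let $Z_{1,n}$ and $Z_{2,n}$ be the sums of the observed scores in the two batches, divided by $\sqrt n$.

Given the first batch, the second is an ordinary sample of known size. A null limit of $(Z_{1,n},\Lambda_n,Z_{2,n},S_n)$ should therefore factor as
\[
Q=N(0,1)(dz_1)\;\kappa_1(d\lambda\mid z_1)\;N(0,\lambda)(dz_2)\;\kappa_2(da\mid z_1,\lambda,z_2),
\]
where $\kappa_1$ and $\kappa_2$ are conditional distributions. They can be read as a randomized decision rule. Running this rule in the Gaussian bandit with parameter $h$ gives
\[
Q_h=N(h,1)(dz_1)\;\kappa_1(d\lambda\mid z_1)\;N(\lambda h,\lambda)(dz_2)\;\kappa_2(da\mid z_1,\lambda,z_2).
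\]
The rule cancels from the ratio, leaving
\[
\frac{dQ_h}{dQ}=\exp\Big(h(z_1+z_2)-\tfrac12(1+\lambda)h^2\Big).
\]
This is also the limit of the likelihood ratio of the observed data, so $Q_h$ is the limit under $h$.

Hirano and Porter turn to the likelihood of all potential data because the observed likelihood involves $\Lambda_n$, whose limit law varies with $h$. The factorization shows that this variation causes no difficulty: $h$ affects the law of $\lambda$ only through $z_1$.

\subsection{Multi-Armed Batched Bandits}

There are arms $k=0,\dots,K-1$ and batches $b=1,\dots,B$. Unit $i$ of batch $b$ has potential outcomes $y_{b,i}(k)$ with marginal densities $p^{(b)}_{\theta,k}$, on sample spaces that may vary with $b$ and $k$. The vectors $(y_{b,i}(0),\dots,y_{b,i}(K-1))$ are independent across $(b,i)$. Dependence within each vector is unrestricted.

An allocation for batch $b$ is a vector $\lambda_b$ satisfying
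\[
0=\lambda_{b,0}\le\lambda_{b,1}\le\dots\le\lambda_{b,K}\le\bar\lambda_b,
\]
where $\bar\lambda_b$ is a finite constant. Units with $\lfloor n\lambda_{b,k}\rfloor<i\le\lfloor n\lambda_{b,k+1}\rfloor$ receive arm $k$ and reveal $y_{b,i}(k)$. The first allocation $\lambda_1$ is fixed. (Hirano and Porter normalize $\lambda_{1,K}=1$, which we do not need.)

Let $\F_{b,n}$ be the $\sigma$-field generated by the data observed in batches $1,\dots,b$. After batch $b$, the decision-maker takes an $\F_{b,n}$-measurable action
\[
A_{b,n}=(S_{b,n},\Lambda_{b+1,n})\quad\text{for } b<B,\qquad A_{B,n}=S_{B,n}.
\]
Here $S_{b,n}$ is a statistic with values in a Euclidean space and $\Lambda_{b+1,n}$ is the next allocation. Write $A_n=(A_{1,n},\dots,A_{B,n})$.

A {\em rule in the limiting Gaussian bandit} is a collection $T=(T_1,\dots,T_B)$ of measurable functions $T_b(Z_1,\dots,Z_b,U)$ that do not depend on $h$ and take values in the same action sets. Thus $T_b=(T_{S_b},T_{\Lambda_{b+1}})$ for $b<B$, and $T_B=T_{S_B}$. Under $h$, their arguments are generated recursively. First, $U\sim\text{Unif}[0,1]$. Then, given $(Z_1,\dots,Z_{b-1},U)$, the components of $Z_b=(Z_{b,0},\dots,Z_{b,K-1})$ are independent, with
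\begin{equation}\label{eq:bandit}
Z_{b,k}\sim N\Big((\lambda_{b,k+1}-\lambda_{b,k})J_k^{(b)}h,\ (\lambda_{b,k+1}-\lambda_{b,k})J_k^{(b)}\Big).
\end{equation}
In this display $J_k^{(b)}$ is the Fisher information of $p^{(b)}_{\theta,k}$, and $\lambda_b=T_{\Lambda_b}(Z_1,\dots,Z_{b-1},U)$ for $b\ge2$. Normal distributions may be degenerate.

\begin{theorem}\label{thm:main}
Let every $p^{(b)}_{\theta,k}$ satisfy Assumption \ref{asm:dqm} at $\theta_0$, with possibly singular information $J_k^{(b)}$.
\begin{enumerate}
\item[(a)] If $A_n\stackrel{h}{\leadsto}\mathcal L_h$ for every $h\in\mathbb R^m$, then there is a rule $T$ in the limiting Gaussian bandit whose law under $h$ is $\mathcal L_h$ for every $h$.
\item[(b)] Suppose only that $A_n$ is tight under $\theta_0$. Then every subsequence has a further subsequence along which, for some rule $T$ and all $h$, the law of $A_n$ under $\theta_n(h)$ converges weakly to the law of $T$ under $h$.
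\end{enumerate}
\end{theorem}

\noindent{\bf Remarks on the Theorem:}

Part (a) is the theorem of Hirano and Porter. It follows at once from part (b), which is what the argument produces. A subsequence formulation also appears in \citet{adus23}. The proof never inverts an information matrix or divides by an arm's sample size. Unidentified parameters, dropped arms, and early stopping therefore need no separate treatment.

The following table compares the two proofs.

\begin{center}\small
\begin{tabular}{p{2.5cm}p{6.6cm}p{5.4cm}}
\hline
 & Hirano and Porter & This paper\\
\hline
Data & Observed outcomes and an auxiliary model for the unobserved ones & Observed outcomes\\[3pt]
Likelihood & Convergence of likelihood ratio processes, from DQM and Donsker's theorem & Three means of one observation, computed from DQM\\[3pt]
Compactness & In a function space & In a Euclidean space\\[3pt]
Limiting rule & Conditional quantiles, with an induction on conditional independence from unobserved scores & One conditional law per batch\\[3pt]
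Alternatives & Le Cam's third lemma for the potential data, and a lemma reinserting the unobserved Gaussian variables & The Gaussian density ratio and the portmanteau inequality\\
\hline
\end{tabular}
\end{center}

\section{Application to Risk Bounds}\label{sec:app}

Part (b) yields lower bounds for rules that need not converge. Its tightness condition is automatic when the actions are allocations or test decisions, since these are bounded.

\begin{proposition}\label{prop:risk}
Assume the conditions of Theorem \ref{thm:main}(b). Let $\mathcal H\subset\mathbb R^m$ be nonempty and bounded, and let the loss $\rho(h,a)\ge0$ be continuous in $a$. Then
\[
\liminf_{n\to\infty}\ \sup_{h\in\mathcal H}E_h[\rho(h,A_n)]\ \ge\ \inf_T\ \sup_{h\in\mathcal H}R(h,T),
\]
where $R(h,T)$ is the mean of $\rho(h,T)$ in the limiting Gaussian bandit under $h$.
\end{proposition}

\section{Conclusion}

The Gaussian bandit representation rests on two properties of a batched experiment. Given the past, each batch is an independent sample of known composition. And the decision rule, which does not involve the parameter, cancels from likelihood ratios both in finite samples and in the limit. Both properties concern the observed data, so the proof needs no model for anything else.

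\appendix
\section{Proofs}

Besides elementary measure theory and the uniqueness of characteristic and moment generating functions, we use three textbook facts. They concern random vectors with values in closed subsets of Euclidean spaces.
\begin{itemize}
\item {\em Prohorov's theorem.} A tight sequence has a weakly convergent subsequence \citep[Theorem 2.4]{vdv}.
\item {\em The portmanteau inequality.} If $X_n\leadsto X$ and $g\ge0$ is continuous, then $\liminf E[g(X_n)]\ge E[g(X)]$ \citep[Lemma 2.2]{vdv}.
\item {\em Randomization.} For any pair $(\xi,\eta)$ there is a measurable map $q$ into the value set of $\eta$ such that, for uniform $U$, the law of $q(x,U)$ is a conditional law of $\eta$ given $\xi=x$ \citep[Theorem 6.3 and Lemma 3.22]{kall}.
\end{itemize}
A prime denotes transposition, without complex conjugation.

\bigskip\noindent
{\bf Proof of Proposition \ref{prop:fixed}:}

Apply Theorem \ref{thm:main}(a) with $K=1$, $\lambda_{1,1}=\tau_1$, and the deterministic allocations $\lambda_{b,1}=(\lfloor n\tau_b\rfloor-\lfloor n\tau_{b-1}\rfloor)/n$ for $b\ge2$. The limiting allocations are the constants $\tau_b-\tau_{b-1}$, where $\tau_0=0$. So the $Z_b$ in \eqref{eq:bandit} have the joint law of the increments $J(Z(\tau_b)-Z(\tau_{b-1}))$ and are independent of $U$. \hfill$\Box$

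\bigskip\noindent
{\bf Proof of Theorem \ref{thm:main}:}

It suffices to prove (b). We use the following lemma about a single observation, which is proved afterwards.

\begin{lemma}\label{lem:one}
Under Assumption \ref{asm:dqm}, fix $h\in\mathbb R^m$ and $t\in\mathbb C^m$, and define
\[
s_n=\frac{s}{\sqrt n}\,{\bf 1}\{\|s\|\le\sqrt n\},\qquad
e_n(t)=\exp\Big(t's_n-\frac{t'Jt}{2n}\Big),\qquad
r_n=\frac{p_{\theta_n(h)}}{p_{\theta_0}}\,{\bf 1}\{p_{\theta_0}>0\}.
\]
Then each of $r_n$, $e_n(t)$, and $\sqrt{r_ne_n(h)}$ has mean $1+o(1/n)$ under $\theta_0$.
\end{lemma}

We evaluate these functions at each observed outcome, using the model for its batch and arm. Let $Z_{b,k,n}$ be the sum of $s_n$ over the outcomes observed on arm $k$ in batch $b$, and stack these sums over $k$ to form $Z_{b,n}$. The realized path
\[
X_n=(Z_{1,n},A_{1,n},\dots,Z_{B,n},A_{B,n})
\]
takes values in a closed subset of a Euclidean space, and its definition does not involve $h$.

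Write $(Z_1,A_1,\dots,Z_B,A_B)$ for a generic path and $H_b=(Z_1,A_1,\dots,Z_b,A_b)$ for its history through batch $b$, with $H_0$ empty. The history $H_{b-1}$ determines the allocation $\lambda_b$. Let $V_b$ be the block diagonal matrix with blocks $(\lambda_{b,k+1}-\lambda_{b,k})J_k^{(b)}$; it is a bounded continuous function of $H_{b-1}$. Let $\bh$ stack $K$ copies of $h$, so that \eqref{eq:bandit} reads $Z_b\sim N(V_b\bh,V_b)$. For $t=(t_0,\dots,t_{K-1})\in\mathbb C^{Km}$, define the continuous functions of the path
\[
M_b(t)=\exp\Big(t'Z_b-\tfrac12t'V_bt\Big),\qquad L_h=\prod_{b=1}^BM_b(\bh),
\]
and denote their values at $X_n$ by $M_{b,n}(t)$ and $L_{h,n}$.

\medskip\noindent
{\em Step 1: Multiply over the observed outcomes.}
Let $w_n$ be a function of one outcome, which may depend on the batch and arm, with mean $1+o(1/n)$ under $\theta_0$. Given $\F_{b-1,n}$, batch $b$ consists of independent draws, with a known number $N_{b,k}\le n\bar\lambda_b$ from arm $k$. Hence
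\begin{equation}\label{eq:prod}
E_0\Big[\prod_{\text{batch }b}w_n\Bigm|\F_{b-1,n}\Big]=\prod_k\big(1+o(1/n)\big)^{N_{b,k}}=1+o(1).
\end{equation}
All error terms in this step have nonrandom bounds. So if $w_n\ge0$, successive conditioning shows that the product over all batches has mean tending to one.

Take $w_n=e_n(t_k)$ on arm $k$. Since $N_{b,k}$ is within one of $n(\lambda_{b,k+1}-\lambda_{b,k})$, the product over batch $b$ equals $M_{b,n}(t)$ up to an $\F_{b-1,n}$-measurable factor $1+O(1/n)$. Therefore
\begin{equation}\label{eq:mart}
E_0[M_{b,n}(t)\mid\F_{b-1,n}]=1+o(1)\qquad\text{for each } t\in\mathbb C^{Km}.
\end{equation}
Next let $\ell_n$ be the product of $r_n$ over all observed outcomes. The choices $w_n=r_n$, $e_n(h)$, and $\sqrt{r_ne_n(h)}$ show that $\ell_n$, $L_{h,n}$, and $\sqrt{\ell_nL_{h,n}}$ all have means tending to one. Thus $E_0[(\sqrt{\ell_n}-\sqrt{L_{h,n}})^2]\to1+1-2=0$, and the Cauchy--Schwarz inequality gives
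\begin{equation}\label{eq:lr}
E_0|\ell_n-L_{h,n}|\to0.
\end{equation}

\medskip\noindent
{\em Step 2: Take a limit under $\theta_0$.}
For real $t$, \eqref{eq:mart} shows that $E_0[\exp(t'Z_{b,n})]$ is bounded in $n$. So the $Z_{b,n}$ are tight, and hence so is $X_n$. From any given subsequence, extract a further one along which $X_n$ converges weakly under $\theta_0$ to a law $Q$. We work along it from now on.

For $t=\mathrm{i}u$ with $u$ real, $M_b(t)$ is bounded and continuous. Multiply \eqref{eq:mart} by a bounded continuous function $g$ of the history through batch $b-1$, take expectations, and pass to the limit:
\[
E_Q\big[g(H_{b-1})M_b(\mathrm{i}u)\big]=E_Q\big[g(H_{b-1})\big].
\]
Since $g$ is arbitrary, $E_Q[\exp(\mathrm{i}u'Z_b)\mid H_{b-1}]=\exp(-u'V_bu/2)$ for each $u$. That is,
\begin{equation}\label{eq:normal}
Z_b\mid H_{b-1}\sim N(0,V_b)\qquad\text{under } Q.
\end{equation}

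\medskip\noindent
{\em Step 3: Read off the rule.}
Split the binary digits of $U$ to obtain independent uniforms $U_1,\dots,U_B$. By randomization, choose $q_b$ to generate the conditional law under $Q$ of $A_b$ given $(H_{b-1},Z_b)$. Let $\varepsilon_1,\dots,\varepsilon_B$ be standard normal vectors, independent of each other and of $U$. For each $h$, generate a path by
\[
Z_b=V_b\bh+V_b^{1/2}\varepsilon_b,\qquad A_b=q_b(H_{b-1},Z_b,U_b),\qquad b=1,\dots,B,
\]
and call its law $Q_h$. Substituting for earlier actions gives $A_b=T_b(Z_1,\dots,Z_b,U)$, with $T_b$ free of $h$. Because $\varepsilon_b$ is independent of $(Z_1,\dots,Z_{b-1},U)$, this is the limiting Gaussian bandit \eqref{eq:bandit} run with the rule $T$.

Now factor $Q_h$ and $Q$ into successive conditional laws. The factors for the $A_b$ agree, because $U_b$ is independent of $(H_{b-1},Z_b)$. By \eqref{eq:normal}, the factors for the $Z_b$ are $N(V_b\bh,V_b)$ and $N(0,V_b)$. The first has density $M_b(\bh)$ with respect to the second, even for singular $V_b$, as one sees by comparing moment generating functions. Hence
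\begin{equation}\label{eq:tilt}
dQ_h=L_h\,dQ.
\end{equation}

\medskip\noindent
{\em Step 4: Identify the limit under $h$.}
For each of the finitely many assignments of units to arms, the density of the observed data is the product of their marginal densities, times the indicator that the rule produces that assignment. The indicator does not involve $\theta$. So $\ell_n$ is the likelihood ratio wherever the density under $\theta_0$ is positive, and $E_h[f(X_n)]\ge E_0[f(X_n)\ell_n]$ for $f\ge0$.

Let $f$ be continuous with $0\le f\le1$. By \eqref{eq:lr}, the portmanteau inequality, and \eqref{eq:tilt},
\[
\liminf E_h[f(X_n)]\ \ge\ \liminf E_0[f(X_n)L_{h,n}]\ \ge\ \int fL_h\,dQ\ =\ \int f\,dQ_h .
\]
The same bound holds for $1-f$, and $Q_h$ is a probability measure, so $E_h[f(X_n)]\to\int f\,dQ_h$. Thus $X_n\stackrel{h}{\leadsto}Q_h$. Neither the subsequence nor $T$ depends on $h$, and retaining only the action coordinates gives (b). \hfill$\Box$

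\bigskip\noindent
{\bf Proof of Lemma \ref{lem:one}:}

All expectations and $L^p$ spaces refer to $\theta_0$. Splitting the integral in Assumption \ref{asm:dqm} over $\{p_{\theta_0}=0\}$ and $\{p_{\theta_0}>0\}$ gives, respectively,
\begin{equation}\label{eq:dqm}
E[r_n]=1+o(1/n)\qquad\text{and}\qquad \sqrt n(\sqrt{r_n}-1)\to\tfrac12h's\ \text{ in } L^2 .
\end{equation}
This proves the first claim. It also shows that $h's\in L^2$, because $\sqrt{r_n}\in L^2$. Multiplying by $\sqrt{r_n}+1$, which tends to $2$ in $L^2$, gives $\sqrt n(r_n-1)\to h's$ in $L^1$, so $E[h's]=0$. As $h$ is arbitrary, $E\|s\|^2<\infty$ and $E[s]=0$.

For the second claim, consider
\[
n\big(e^{t's_n}-1\big)-\sqrt n\,t's .
\]
This tends pointwise to $(t's)^2/2$. Its modulus is at most a constant times $\|s\|^2$: use Taylor's theorem where $\|s\|\le\sqrt n$, and $s_n=0$ where $\|s\|>\sqrt n$. Dominated convergence gives $E[e^{t's_n}]=1+t'Jt/(2n)+o(1/n)$, and hence $E[e_n(t)]=1+o(1/n)$.

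Finally, $\sqrt n(\sqrt{e_n(h)}-1)$ tends pointwise to $h's/2$. Since $\|s_n\|\le\min\{1,\|s\|/\sqrt n\}$, its modulus is at most a constant times $1+\|s\|$, so it also converges in $L^2$. Comparison with \eqref{eq:dqm} gives $E[(\sqrt{r_n}-\sqrt{e_n(h)})^2]=o(1/n)$. Expanding the square and using the first two claims proves the third. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Proposition \ref{prop:risk}:}

Choose a subsequence attaining the lower limit, and apply Theorem \ref{thm:main}(b) to obtain a further subsequence and a rule $T$. By the portmanteau inequality, the lower limit is at least $R(h,T)$ for each $h\in\mathcal H$. Take the supremum over $h$. \hfill$\Box$

\end{document}
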